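# Hiding Arbitrarily Many Sensitive Genotypes with Near-Optimal Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the genotype-hiding problem of Ye, Cho and El Rouayheb, symbols of a sequence are erased so that the output is independent of the symbols at a set of sensitive positions. Their sequential mechanism meets their upper bound $R_{\rm ub}$ on the rate for a Markov chain whose first position is sensitive. We treat arbitrary sensitive sets. For every Markov chain, we give a linear-time mechanism with perfect privacy and rate at least $R_{\rm ub}^2$. It erases each position at most twice as often as any other private mechanism. The square is best possible at every value of $R_{\rm ub}$. Already with two sensitive positions, our rate can be close to one while the sequential rate is close to zero in every processing order. For hidden Markov models with transition probabilities bounded below, we come within a factor $1+\delta$ of the minimum number of erasures, again in linear time and for every sensitive set. Without that lower bound, every constant-factor approximation is NP-hard, even with eight hidden states.

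## I. Introduction

### A. Motivation

Deleting a sensitive genotype does not hide it, since it can be imputed from its neighbors. Ye, Cho and El Rouayheb [1] asked how many further positions must be erased to make the released sequence independent of the sensitive genotypes. They gave an achievable rate, based on a sequential mechanism, and an upper bound. They proved that the two agree for a Markov chain whose first position is sensitive, and posed the problem of closing the gap in general.

A user will usually have many positions to protect. In that case the sequential mechanism has no approximation guarantee, and its implementation for hidden Markov models takes time exponential in the number of sensitive positions. This paper addresses both limitations.

The closest later work is by Ye, Liu, Parag and El Rouayheb [2]. They protect the initial state of a Markov chain, relate the optimal mechanism to strong stationary times, and bound its erasures independently of the sequence length. They describe this as a step toward arbitrary sensitive sets. The papers [3], [4] protect a single record using local mechanisms with positive leakage, and [5] studies perfectly private count queries. We know of no earlier efficient mechanism with a constant-factor guarantee for general Markov chains and general sensitive sets.

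### B. Sequence models

We consider finite Markov chains and hidden Markov models (HMMs). All parameters may depend on the position. In an HMM, the symbols are emitted independently given a hidden Markov chain $S_1,\dots,S_n$, and the law of the $i$-th symbol depends only on $S_i$.

The standard genetic example is the Li–Stephens model [6]. In the version used in [1], $S_i$ selects one of $m$ reference sequences to be copied with noise. The chain starts uniformly. At each step it moves, with probability $\epsilon$, to a uniformly chosen other reference.

### C. Setup and contributions

Our main result determines exactly how far the optimal rate of a Markov chain can fall below the upper bound of [1]:

$$R_{\rm ub}^2\le R^*\le R_{\rm ub}.$$

The mechanism behind the lower bound releases one random window between each pair of consecutive sensitive positions. Each end of the window is found by a one-sided stopping rule. Such rules appear in [1], [2] and go back to strong stationary times [7] and maximal couplings [8].

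The difficulty is that the two sensitive symbols are dependent, so their one-sided rules cannot simply be combined. Our new step is to show that their joint law is entrywise close to a rank-one matrix whenever some position between them can often be released. A single rejection step then removes the remaining dependence.

We also give an approximation scheme and a complementary hardness result for HMMs. Both approximation guarantees are relative to the minimum number of erasures, so they remain informative when the rate is close to one.

Section II defines the problem, and Section III states the results. Section IV presents the window mechanism. Section V proves that its guarantee is tight and compares it with the sequential mechanism. Section VI treats HMMs, and Section VII concludes.

## II. The Genotype-Hiding Problem

Let $\mathbf X=(X_1,\dots,X_n)$ have a known law, with each $X_i$ in an alphabet of size at most $q$. Let $\mathcal K\subseteq[n]$ be the sensitive set, and write $U=X_{\mathcal K}$. Minima over $u$ range over the support of $U$.

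**Definition 1** ([1]). A *privacy mechanism* is a random map from $\mathbf X$ to $\mathbf Y$ such that $Y_i\in\{X_i,*\}$ for all $i$ and $\mathbf Y$ is independent of $U$. Its *rate* is $\frac1n\sum_i\Pr(Y_i\ne *)$.

Let $R^*$ be the largest rate, and let $E^*=n(1-R^*)$ be the smallest expected number of erasures. A mechanism may use hidden variables of the model, because it can first draw them from their conditional law given $\mathbf X$.

The *sequential mechanism* of [1, Theorem 1] visits the positions in a chosen order. Given $U=u$, $X_i=x$ and the outputs $y$ produced so far, it releases $X_i$ with probability

$$\frac{\min_{u'}\Pr(X_i=x\mid U=u',y)}{\Pr(X_i=x\mid U=u,y)}. \tag{1}$$

For the upper bound, define

$$r_i=\sum_x\min_u\Pr(X_i=x\mid U=u),\qquad R_{\rm ub}=\frac1n\sum_{i=1}^n r_i .$$

Every privacy mechanism satisfies $\Pr(Y_i=x)=\Pr(Y_i=x\mid U=u)\le\Pr(X_i=x\mid U=u)$ for all $u$. This gives [1, Theorem 2]:

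$$\Pr(Y_i\ne *)\le r_i,\qquad R^*\le R_{\rm ub}. \tag{2}$$

For $i\in\mathcal K$, we have $r_i=1$ if $X_i$ is constant and $r_i=0$ otherwise.

## III. Performance Bounds

A *gap* is a maximal interval $G$ of non-sensitive positions. Its *end symbols* are the two symbols just outside it, with $X_0$ and $X_{n+1}$ taken to be constants. Put $r_G=\max_{i\in G}r_i$.

**Theorem 1.** *Let $\mathbf X$ be any Markov chain and $\mathcal K$ any sensitive set. There is a privacy mechanism, constructed and run in $O(nq^3)$ arithmetic operations, such that*

$$\Pr(Y_i\ne *)\ \ge\ r_G\,r_i\qquad\text{for every gap $G$ and every } i\in G. \tag{3}$$

*It attains $\Pr(Y_i\ne *)=r_i$ on $\mathcal K$ and on every gap whose end symbols are independent. In particular, its rate is at least $R_{\rm ub}^2$, and its expected number of erasures is at most $(1+R_{\rm ub})E^*\le 2E^*$.*

No stationarity, positivity or mixing is assumed. Since $1-r_i^2\le2(1-r_i)$, the factor two holds at each position separately. The same mechanism is therefore a 2-approximation for every nonnegative weighting of the erasures.

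When $|\mathcal K|=1$, every gap has a constant end symbol and the mechanism is optimal. This recovers the optimal rate in [1, Corollary 1] and [2, Theorem 2].

**Theorem 2.** *Let $\gamma>0$.*

*(a) For every $R\in(0,1)$, there is a Markov chain with two sensitive positions for which $|R_{\rm ub}-R|\le\gamma$ and $R^*\le R^2+\gamma$.*

*(b) There is a Markov chain with two sensitive positions on which the mechanism of Theorem 1 has rate at least $1-\gamma$, while the sequential mechanism has rate at most $\gamma$ in every order.*

Letting $\gamma\to0$ and then $R\to1$ in (a) shows that the constant in $E^*\le2n(1-R_{\rm ub})$ is also best possible.

For HMMs, no bound of the form (3) holds. For example, let $X_1$ and $W$ be independent fair bits, with $\mathcal K=\{1\}$. For $i\ge2$, let $X_i=W$ when $i$ is even and $X_i=W\oplus X_1$ when $i$ is odd. Then $R_{\rm ub}=1-1/n$, but $R^*\le1/2$, since no output may reveal both an odd and an even position. For HMMs we therefore compare directly with $E^*$.

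**Theorem 3.** *Fix $\alpha,\delta>0$ and $q$. For every HMM whose hidden transition probabilities are all at least $\alpha$, and every $\mathcal K$, there is a privacy mechanism with at most $(1+\delta)E^*$ expected erasures. It is constructed and run in $O(n)$ arithmetic operations, where the constant depends only on $\alpha,\delta,q$.*

This covers the Li–Stephens model with $\alpha=\min\{1-\epsilon,\epsilon/(m-1)\}$, for any contents of the reference sequences and any noise level. The next theorem shows that a bound on the number of states cannot replace the lower bound $\alpha$.

**Theorem 4.** *For every constant $C\ge1$, it is NP-hard to approximate $E^*$ within a factor $C$, given $\mathcal K$ and a binary HMM with eight hidden states and rational parameters.*

## IV. Privacy Mechanism

This section proves Theorem 1. Sensitive symbols are erased unless they are constant.

Given $U$, the gaps are independent, and the law of each gap depends only on its end symbols. We process the gaps with independent randomness. It is then enough to make the output law of each gap the same for all possible values of its end symbols.

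Fix a gap $G=\{k+1,\dots,l-1\}$. If $r_G=0$, we erase it, so assume $r_G>0$. Write $A=X_k$ and $B=X_l$, and let $a$ and $b$ range over their respective supports. Let $T_i$ be the transition matrix from position $i-1$ to position $i$. Products of these matrices define

$$F_i(a,x)=\Pr(X_i=x\mid A=a),\qquad H_i(x,b)=\Pr(B=b\mid X_i=x),$$

and $P(a,b)=\Pr(B=b\mid A=a)=\sum_xF_i(a,x)H_i(x,b)$. Whenever $P(a,b)>0$,

$$\Pr(X_i=x\mid A=a,B=b)=\frac{F_i(a,x)H_i(x,b)}{P(a,b)}. \tag{4}$$

The denominator is the only factor involving both $a$ and $b$. The following lemma nearly factorizes it.

**Lemma 1.** *There are positive weights $c(a)$ and $d(b)$ such that*

$$r_G\le c(a)\,d(b)\,P(a,b)\le1\qquad\text{for all }a,b. \tag{5}$$

*Proof.* Choose $j\in G$ with $r_j=r_G$. Let $\mu(x)$ be the minimum of (4) at $i=j$ over the pairs with $P(a,b)>0$. Then $\nu=\mu/r_G$ is a probability vector.

Suppose $\nu(x)>0$. Every $a$, and every $b$, belongs to some pair with $P(a,b)>0$. Hence $F_j(a,x)>0$ for all $a$ and $H_j(x,b)>0$ for all $b$. It follows that $P(a,b)>0$ for all pairs.

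Define the geometric means

$$f(a)=\prod_{x:\,\nu(x)>0}\left(\frac{F_j(a,x)}{\nu(x)}\right)^{\nu(x)},\qquad g(b)=\prod_{x:\,\nu(x)>0}H_j(x,b)^{\nu(x)}.$$

The product $f(a)g(b)$ is the $\nu$-weighted geometric mean of the numbers $F_j(a,x)H_j(x,b)/\nu(x)$. By the definition of $\mu$, each of these numbers is at least $r_GP(a,b)$. Their $\nu$-weighted arithmetic mean is at most $P(a,b)$. The AM–GM inequality gives

$$r_GP(a,b)\le f(a)g(b)\le P(a,b).$$

Take $c=r_G/f$ and $d=1/g$. ∎

The mechanism is defined for any positive weights with $c(a)d(b)P(a,b)\le1$. If $A$ and $B$ are independent, we take $c(a)=1$ and $d(b)=1/\Pr(B=b)$, so that this product is identically one. Otherwise we take weights satisfying (5).

For $i\in G$, define a row vector and a column vector by

$$\phi_i(x)=\min_a c(a)F_i(a,x),\qquad \psi_i(x)=\min_b d(b)H_i(x,b).$$

Set $\phi_k=0$ and $\psi_l=0$, and write $\phi_i^-=\phi_{i-1}T_i$ and $\psi_i^+=T_{i+1}\psi_{i+1}$. Since $F_i=F_{i-1}T_i$ and $H_i=T_{i+1}H_{i+1}$,

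$$\phi_i^-\le\phi_i\le c(a)F_i(a,\cdot),\qquad \psi_i^+\le\psi_i\le d(b)H_i(\cdot,b).$$

The ratios below therefore lie in $[0,1]$, with the convention $0/0=0$.

**Window mechanism.** All coins are independent given $\mathbf X$.

1. Scan $G$ from left to right, stopping at $i$ with probability
$$\frac{\phi_i(X_i)-\phi_i^-(X_i)}{c(A)F_i(A,X_i)-\phi_i^-(X_i)}.$$
Let $\sigma$ be the stopping position, or $l$ if the scan does not stop.

2. Scan $G$ from right to left, stopping at $i$ with probability
$$\frac{\psi_i(X_i)-\psi_i^+(X_i)}{d(B)H_i(X_i,B)-\psi_i^+(X_i)}.$$
Let $\tau$ be the stopping position, or $k$ if the scan does not stop.

3. If $\sigma\le\tau$, then with probability $c(A)d(B)P(A,B)$ release the window $X_\sigma,\dots,X_\tau$. Erase every position of $G$ that is not released.

*Proof of privacy.* We first show that, for $i\in G$,

$$c(a)\Pr(\sigma\ge i,\ X_i=x\mid A=a)=c(a)F_i(a,x)-\phi_i^-(x). \tag{6}$$

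This holds at $i=k+1$, where $\phi_i^-=0$. Suppose it holds at $i$. Multiplying by the stopping probability gives

$$c(a)\Pr(\sigma=i,\ X_i=x\mid A=a)=\phi_i(x)-\phi_i^-(x). \tag{7}$$

Subtracting (7) from (6) gives

$$c(a)\Pr(\sigma>i,\ X_i=x\mid A=a)=c(a)F_i(a,x)-\phi_i(x). \tag{8}$$

The event $\sigma>i$ involves no symbol after position $i$. Applying $T_{i+1}$ to (8) therefore proves (6) at $i+1$.

The same induction, run downward from $l-1$, shows that $d(b)\Pr(\tau\le i,B=b\mid X_i=x)=d(b)H_i(x,b)-\psi_i^+(x)$, and hence

$$d(b)\Pr(\tau=i,\ B=b\mid X_i=x)=\psi_i(x)-\psi_i^+(x), \tag{9}$$

$$d(b)\Pr(\tau<i,\ B=b\mid X_i=x)=d(b)H_i(x,b)-\psi_i(x). \tag{10}$$

Now fix $s\le t$ in $G$ and symbols $x_s,\dots,x_t$. The event $\sigma=s$ involves only symbols up to $s$, and the event $\{\tau=t,B=b\}$ involves only symbols from $t$ onward. The Markov property, (7) and (9) give

$$\Pr(\sigma=s,\ \tau=t,\ X_s=x_s,\dots,X_t=x_t\mid A=a,B=b)
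=\frac{(\phi_s-\phi_s^-)(x_s)\left[\prod_{i=s+1}^tT_i(x_{i-1},x_i)\right](\psi_t-\psi_t^+)(x_t)}{c(a)d(b)P(a,b)}.$$

Step 3 cancels the denominator. Thus every output with a nonempty window has a probability that does not depend on $(a,b)$. The fully erased output takes the remaining probability, which also does not depend on $(a,b)$. ∎

*Proof of the rate and running time.* By (8) and (10),

$$c(a)\Pr(\sigma\le i,\ X_i=x\mid A=a)=\phi_i(x),\qquad d(b)\Pr(\tau\ge i,\ B=b\mid X_i=x)=\psi_i(x).$$

Using the Markov property at $i$, then Step 3, then (4), we obtain

$$\Pr(Y_i=x)=\phi_i(x)\psi_i(x)=\min_{a,b}\Big\{c(a)d(b)P(a,b)\,\Pr(X_i=x\mid A=a,B=b)\Big\}. \tag{11}$$

Summing over $x$ and using (5) proves (3). For independent end symbols, the sum is exactly $r_i$.

Every position is thus released with probability at least $r_i^2$. By convexity, the rate is at least $R_{\rm ub}^2$. By (2), the expected number of erasures is at most $n(1-R_{\rm ub}^2)\le(1+R_{\rm ub})E^*$.

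The matrices $F_i,H_i$ and the numbers $r_i$ take $O(q^3)$ operations per position. The real powers in Lemma 1 need not be evaluated. Indeed, (5) is a feasible system of difference constraints in the at most $2q$ unknowns $\log c(a)$ and $-\log d(b)$. The Bellman–Ford algorithm, run multiplicatively, solves it exactly in $O(q^3)$ operations per gap. The scans take $O(n)$ operations. This completes the proof of Theorem 1. ∎

*Example.* The mechanism gives an explicit scheme for the Li–Stephens model with any $\mathcal K$. Assume $0<\epsilon\le1-1/m$, and put $\lambda=1-\epsilon m/(m-1)$. Draw the hidden chain from its posterior, apply the window mechanism to hide $S_{\mathcal K}$, and release $X_i$ wherever $S_i$ is released. Since the emission noises are independent, this hides $X_{\mathcal K}$.

Take $c=1$ and $d=1/\max_{a,b}P(a,b)$. By (11), a position $i$ between consecutive sensitive positions $k<l$ is released with probability

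$$\frac{(1-\lambda^{i-k})(1-\lambda^{l-i})}{1+(m-1)\lambda^{l-k}}.$$

The running time is linear in $n$ and polynomial in $m$, with no factor $2^{|\mathcal K|}$. This scheme hides more than is required, so it need not be near-optimal for the observed sequence. Section VI gives one that is.

## V. Tightness and Comparison with the Sequential Mechanism

### A. A family of chains

Both parts of Theorem 2 use the same construction. Number the positions $0,\dots,N+1$, so that $n=N+2$. The sensitive symbols are $A=X_0$ and $B=X_{N+1}$. The interior alphabet consists of $L$ *lanes*, a waiting symbol for each value $a$, an exit symbol for each value $b$, and a bypass symbol for each pair $(a,b)$.

Two kinds of path lead from $a$ to $b$.

- For a lane $x$ and $1\le s\le t\le N$, a path shows the waiting symbol of $a$ before $s$, the lane $x$ from $s$ to $t$, and the exit symbol of $b$ after $t$. Its weight is $f_a(x,s)g_b(x,t)/L$.
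- One path shows the bypass symbol of $(a,b)$ throughout. Its weight is $z_{ab}$.

Probabilities are proportional to weights. The weights are products of factors involving adjacent positions, so $\mathbf X$ is a Markov chain.

The values of $A$ and $B$ are pairs $a=(x_a,j_a)$ and $b=(x_b,j_b)$, each naming a lane and a position. For $x\ne x_a$, let $f_a(x,s)=\mathbf 1\{s=1\}$. For $x\ne x_b$, let $g_b(x,t)=\mathbf 1\{t=N\}$. The remaining weights, given below, do not depend on $L$.

Let $W_{ab}$ be the total weight from $a$ to $b$. At most two lanes are modified for each pair, so $W_{ab}=1+z_{ab}+o(1)$ uniformly as $L\to\infty$. For a lane $x$ and $i\le j$,

$$\Pr(X_i=X_j=x\mid a,b)=\frac{1}{LW_{ab}}\Big(\sum_{s\le i}f_a(x,s)\Big)\Big(\sum_{t\ge j}g_b(x,t)\Big). \tag{12}$$

Every pair $(a,b)$ has positive probability. A symbol that is not a lane is impossible under some pair. It therefore contributes nothing to $r_i$, and no privacy mechanism releases it.

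### B. The square cannot be improved

*Proof of Theorem 2(a).* Let $j_a,j_b$ range over $[N-1]$, and set

$$f_a(x_a,s)=R\,\mathbf 1\{s=1\}+(1-R)\,\mathbf 1\{s=j_a+1\},$$

$$g_b(x_b,t)=\mathbf 1\{t=N\}+(R^{-1}-1)\,\mathbf 1\{t=j_b\},\qquad z_{ab}=(R^{-1}-1)\,\mathbf 1\{a=b\}.$$

Consider (12) with $i=j$. If $a\ne b$, the product of the two sums is at least $R$, and $W_{ab}\to1$. If $a=b$, the product is exactly $1$, and $W_{ab}\to1/R$. Hence $r_i\to R$ at every interior position.

Now take any privacy mechanism. Say that its output *crosses* $j$ in lane $x$ if it shows $x$ both at a position at most $j$ and at a position greater than $j$. This forces $X_j=X_{j+1}=x$. By privacy, we may compute the probability of crossing under the pair $a=b=(x,j)$. By (12), it is at most

$$\frac{R}{LW_{ab}}=\frac{R^2+o(1)}{L}.$$

Summing over lanes, each $j$ is crossed with probability at most $R^2+o(1)$.

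An output contains at most one lane, so the number of released positions is at most one plus the number of crossed $j$. Therefore

$$nR^*\le1+(N-1)(R^2+o(1)),\qquad nR_{\rm ub}=N(R+o(1)).$$

Choose $N$ large, and then $L$ large. ∎

### C. The sequential mechanism fails in every order

*Proof of Theorem 2(b).* Let $j_a,j_b$ range over $[N]$. For a parameter $M$, set $z_{ab}=0$ and

$$f_a(x_a,s)=\mathbf 1\{s=1\}+M\,\mathbf 1\{s=j_a\},\qquad g_b(x_b,t)=\mathbf 1\{t=N\}+M\,\mathbf 1\{t=j_b\}.$$

Both sums in (12) are at least $1$, and $W_{ab}\to1$. Thus $r_i\to1$ at every interior position, and the window mechanism has rate $N/(N+2)-o(1)$.

Run the sequential mechanism in any order, and let $k$ be the first interior position it visits. Earlier outputs are erasures with probability one. By (1), the decision at $k$ depends only on $(X_k,A,B)$, and $X_k$ is released with probability $r_k=1-o(1)$.

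Condition on $Y_k=x$. By privacy, the conditional law of $\mathbf Y$ is unchanged if we also condition on $A=B=(x,k)$. Under both conditions, $\mathbf X$ has its original law given $X_k=x$ and $A=B=(x,k)$. By (12), each interior position $i\ne k$ then holds a lane with probability $1/(M+1)$. Only lanes can be released, so the rate is at most

$$\frac1n+\frac1{M+1}+o(1).$$

Choose $N$ and $M$ large, and then $L$ large. ∎

## VI. Privacy Mechanism for Hidden Markov Models

This section proves Theorem 3. We solve bounded linear programs near the sensitive positions and use the window mechanism to join them. Block approximation of optimal couplings is a familiar approach (see [9]), and our averaging over radii follows the shifting technique of [11]. The additional requirements here are exact privacy for exponentially many values of $U$, and an error proportional to $E^*$. Theorem 4 is proved in Appendix B.

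### A. Couplings and forgetting

Given a finite family of laws for a sequence, a *coupling* is a joint law with one copy of the sequence for each member of the family. The copies *disagree* at $i$ if they are not all equal there.

A standard gluing argument turns a privacy mechanism into a coupling. Draw $\mathbf Y$ once. For each $u$, draw $\mathbf X^u$ from the law of $\mathbf X$ given $\mathbf Y$ and $U=u$. By privacy, $\mathbf X^u$ has the law of $\mathbf X$ given $U=u$. The copies disagree only at erased positions.

Write $Z_i=(S_i,X_i)$, which is a Markov chain, and put $\zeta_w=2\alpha^{-2}(1-\alpha)^w$. We use the following form of exponential forgetting (compare [10]), proved in Appendix A.

**Lemma 2.** *Let $I$ be an interval, and let $I^+$ consist of the positions within distance $w\ge0$ of $I$. Let $\mathcal E,\mathcal E'$ be events of positive probability, each fixing some symbols and some hidden states. Suppose that inside $I^+$ they fix no hidden state, and fix the same symbols to the same values. Then*

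$$\Pr(Z_I=z\mid\mathcal E)\ge(1-\zeta_w)\Pr(Z_I=z\mid\mathcal E')\qquad\text{for all }z.$$

Apply Theorem 1 to the chain $Z$ on any interval, with its two endpoints sensitive. By Lemma 2, a position $i$ at distance $w+1$ from the nearer endpoint has $1-r_i\le\zeta_w$ in this problem. Whatever the length of the interval, the expected number of erasures is therefore at most

$$\Lambda:=2+4\sum_{w\ge0}\zeta_w=2+8\alpha^{-3}. \tag{13}$$

### B. The mechanism

Remove constant symbols from $\mathcal K$, which does not change the problem. Then $E^*\ge|\mathcal K|$, and we may assume $\mathcal K\ne\emptyset$. Fix positive integers $\ell,w,M$, to be chosen below, and a radius $t\in\{2w,3w,\dots,(M+1)w\}$.

Call every $\ell$-th sensitive position an *anchor*, and call the maximal intervals without anchors *segments*. We erase the anchors and hide their hidden states in addition to $U$. Given these states and $U$, the segments are independent. The law of a segment $J$ is determined by an index $\xi$, consisting of the adjacent anchor states and $v=X_{\mathcal K\cap J}$. It suffices to give each segment an output law that does not depend on $\xi$.

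A *connector* is a maximal interval of positions at distance greater than $t$ from $\mathcal K$. The *core* of a segment consists of its positions outside the connectors. For each segment, consider the symbols $X_i$ on the core together with the states $Z_i$ at the connector endpoints. Among couplings of the laws of these variables, one law for each possible $\xi$, find one minimizing

$$\mathbb E\big[\#\{\text{core disagreements}\}+\Lambda\cdot\#\{\text{connectors with a disagreement at an endpoint}\}\big]. \tag{14}$$

The mechanism processes the segment as follows.

1. Treat the true variables as the copy with the true index $\xi$. Draw the other copies from their conditional law under the coupling.
2. Release the core symbols on which all copies agree.
3. Release a connector in full if all copies agree at both its endpoints. Otherwise, apply the window mechanism to $Z$ on that connector, with the endpoints sensitive, and release the corresponding symbols $X_i$.

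*Proof of privacy.* The tuple of copies in Step 1 has the same law for every $\xi$, and it determines the output of Step 2. Given this tuple, the interiors of the true connectors are independent, each with its law conditional on its endpoints. If the endpoints agree in all copies, that law does not depend on $\xi$. If they disagree, the window mechanism has an output law that does not depend on the endpoints. Hence the output law of the segment does not depend on $\xi$. ∎

By (13), the expected number of erasures in a segment is at most (14). We use the radius $t$ that minimizes the sum of (14) over all segments.

There are at most $1/\alpha$ hidden states. A segment has at most $\alpha^{-2}q^\ell$ indices, $\ell$ connectors and $(\ell+1)(2t+1)$ core positions. Each linear program therefore has bounded size. Computing their coefficients by matrix products, drawing the hidden chain and processing the connectors take $O(n)$ operations in total.

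### C. Comparison with the optimum

*Proof of Theorem 3.* Let $e_i$ be the erasure probabilities of an optimal mechanism, so that $\sum_ie_i=E^*$ and $e_i=1$ on $\mathcal K$. Let $(\mathbf X^u)_u$ be the associated coupling. Write $\zeta=\zeta_w$, which will be less than one. We construct a feasible coupling for (14) on each segment $J$.

*The core.* Let $J'$ be $J$ with the positions within distance $w$ of an anchor removed. For each possible $v$, fix a value $u(v)$ of $U$ that extends it. By Lemma 2, the law of $X_{J'}$ under any index containing $v$ is at least $1-\zeta$ times the law of $X^{u(v)}_{J'}$.

We may therefore couple these laws using one common coin. With probability $1-\zeta$, each copy equals the corresponding $X^{u(v)}_{J'}$. Otherwise, each copy is drawn from its residual law. The copies disagree at $i\in J'$ with probability at most $e_i+\zeta$. Keep only the core coordinates, and extend each copy to $J\setminus J'$ according to its conditional law.

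*The connectors.* Add the connector endpoints one connector at a time, each copy following its conditional law given its variables drawn so far. For a connector $D$, consider the positions outside $D$ within distance $w$ of it. There are at most $2w$ of them, and their distances from $\mathcal K$ lie in $(t-w,t]$. Since $t\ge2w$, they belong to the core and to $J'$.

If all copies agree on these positions, Lemma 2 applies with $I=D$. The conditional laws of the endpoints are then all at least $1-\zeta$ times one of them, so they can be coupled to agree with probability at least $1-\zeta$. The expected penalty for $D$ is thus at most $\Lambda\big(\zeta+\sum_i(e_i+\zeta)\big)$, where $i$ runs over these positions. Different connectors use disjoint sets of positions.

*The total.* There are at most $|\mathcal K|/\ell$ anchors, $2|\mathcal K|$ connectors and $(2t+1)|\mathcal K|$ core positions. Including the anchors, the total cost is at most

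$$E^*+\frac{2w}{\ell}|\mathcal K|+\zeta\big(2t+1+2\Lambda(2w+1)\big)|\mathcal K|+\Lambda\sum_{i:\ t-w<\operatorname{dist}(i,\mathcal K)\le t}e_i .$$

The last sum runs over disjoint sets for the $M$ choices of $t$. For one choice it is therefore at most $E^*/M$. Since $|\mathcal K|\le E^*$, the mechanism has at most

$$E^*\left[1+\frac{\Lambda}{M}+\zeta_w\big(2(M+1)w+1+2\Lambda(2w+1)\big)+\frac{2w}{\ell}\right]$$

expected erasures. Take $M=\lceil3\Lambda/\delta\rceil$. Since $\zeta_w$ decays exponentially, we can then choose $w$ so that the term containing it is at most $\min\{\delta,1\}/3$. Finally, take $\ell=\lceil6w/\delta\rceil$. ∎

## VII. Conclusion and Future Work

For Markov chains with arbitrary sensitive sets, the upper bound of [1] determines the optimal rate up to squaring, and the number of erasures up to a factor of two. Both statements are sharp, and a linear-time mechanism achieves them. For HMMs with transition probabilities bounded below, the minimum number of erasures can be approached within any fixed relative error.

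Several questions remain open. Theorem 2(a) shows that the factor two is sharp relative to the upper bound, but it does not rule out an efficient mechanism closer to $E^*$. The examples in Section V use large alphabets, and the best constant for a fixed alphabet may be smaller. Finally, the constant in Theorem 3 is far too large for realistic reference panels. A relative guarantee for the Li–Stephens model in time polynomial in the panel size would be valuable.

## Appendix A: Proof of Lemma 2

Let $I=\{i,\dots,j\}$. The forward–backward factorization gives

$$\Pr(Z_I=z\mid\mathcal E)\propto f(s_i)\,Q(z)\,g(s_j),\qquad \Pr(Z_I=z\mid\mathcal E')\propto f'(s_i)\,Q(z)\,g'(s_j).$$

The factor $Q$ is common to both events. The vectors $f,f'$ account for the positions before $I$, and $g,g'$ for those after $I$.

If $i\le w+1$, then $f=f'$. Otherwise,

$$f=f_0\,T_{i-w}\,D_{i-w}T_{i-w+1}\cdots D_{i-1}T_i,$$

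and $f'$ has the same form with a vector $f_0'$ in place of $f_0$. Here the $T$'s are hidden transition matrices, and the $D$'s are nonnegative diagonal matrices common to both events. Normalize $f_0$ and $f_0'$ to sum to one. After multiplication by $T_{i-w}$, both vectors have entries in $[\alpha,1]$, so their entrywise ratio $h$ lies in $[\alpha,1/\alpha]$.

Let $p$ be the current vector for $\mathcal E'$. A further multiplication by $DT$ replaces $h$ by

$$s'\longmapsto\frac{\sum_sp(s)D(s,s)T(s,s')\,h(s)}{\sum_sp(s)D(s,s)T(s,s')}.$$

Since $\alpha\le T(s,s')\le1$, the averaging weights are at least $\alpha$ times a probability vector that does not depend on $s'$. Each such step multiplies $\max h-\min h$ by at most $1-\alpha$ and preserves $h\ge\alpha$. After $w$ steps,

$$\frac{\min h}{\max h}\ge1-\alpha^{-2}(1-\alpha)^w=1-\frac{\zeta_w}2.$$

The same argument with transposed matrices applies to $g/g'$. Hence the minimum of the ratio of the two laws of $Z_I$ is at least $1-\zeta_w$ times its maximum. The maximum is at least one, since both are probability laws. ∎

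## Appendix B: Proof of Theorem 4

We use the following theorem of [12]: for fixed $h\ge3$ and $\eta>0$, it is NP-hard to approximate the minimum size of a vertex cover of an $h$-uniform hypergraph within a factor $h-1-\eta$. Expressing covering constraints by parities follows [1, Theorem 3]. The additional task is to do so with a bounded number of hidden states.

Let the hypergraph have vertex set $[N]$, nonempty edge set $\mathcal H$, and minimum cover size $\kappa$. The sequence begins with a sensitive bit $c$ and sensitive bits $b_e$ for $e\in\mathcal H$. Then, for each vertex $v$, it has a sensitive bit $a_v$ followed by a block of $M$ copies of a non-sensitive bit $W_v$. We take $M=|\mathcal K|=1+|\mathcal H|+N$.

Define the affine forms

$$\Phi_p=\sum_va_vv^p-\sum_eb_e\sum_{v\in e}v^p\quad(0\le p\le h),\qquad \Phi_{h+1}=\sum_eb_e-1.$$

By Newton's identities, they all vanish exactly when $b$ selects one edge and $a$ is the indicator of that edge. Choose a polynomially bounded integer $Q$ exceeding all possible values of $|\Phi_p|$, and put $\Phi=\sum_{p=0}^{h+1}Q^p\Phi_p$. Then $\Phi=0$ if and only if every $\Phi_p=0$. For fixed $h$, the coefficients of $\Phi$ are polynomially bounded.

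Let $t=4N|\mathcal H|$. Give each sequence a probability proportional to

$$2\cdot\mathbf 1\Big\{\bigoplus_va_vW_v=c\Big\}+t^{2\Phi-1}+t^{-2\Phi-1}.$$

Let the hidden state record which of the three terms is used and the current bit. For the first term, let it also record the running parity. This takes $4+2+2=8$ states. Each term is then a product of weights on adjacent states. Normalizing by a backward recursion gives an HMM whose rational parameters have polynomial length.

Condition on $U$. If $\Phi=0$, the law of $W$ is a mixture of two laws: the uniform law subject to parity $c$ on the selected edge, and the unrestricted uniform law. Their weights are in the ratio $1:2/t$. If $\Phi\ne0$, the law of $W$ is at least $1-2/t$ times the uniform law.

*Upper bound on $E^*$.* Fix a minimum cover. The bits outside it are exactly uniform when $\Phi=0$. For every $u$, their law is therefore at least $1-2/t$ times uniform. When these bits equal $y$, release their blocks with probability $(1-2/t)\,2^{-(N-\kappa)}/\Pr(y\mid U=u)$, and erase everything else. The output law does not depend on $u$. Hence

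$$E^*\le|\mathcal K|+M\kappa+2MN/t\le3M\kappa.$$

*Lower bound on $E^*$.* Fix any privacy mechanism, an edge $e$ and a bit $c$. Consider the event that the output reveals every $W_v$ with $v\in e$, and that these bits have parity $1-c$. Under the value of $U$ that encodes $(e,c)$, this event has probability at most $1/t$. By privacy, the same bound holds unconditionally. With probability at least $1-2|\mathcal H|/t\ge1/2$, the fully erased blocks therefore form a vertex cover. Hence $E^*\ge M\kappa/2$.

A $C$-approximation of $E^*$ thus gives a $6C$-approximation of $\kappa$. Taking $h>6C+2$ proves the theorem. ∎

## References

[1] F. Ye, H. Cho, and S. El Rouayheb, "Mechanisms for hiding sensitive genotypes with information-theoretic privacy," *IEEE Trans. Inf. Theory*, vol. 68, no. 6, pp. 4090–4105, 2022. arXiv:2007.05139.

[2] F. Ye, Z. Liu, P. Parag, and S. El Rouayheb, "Perfect privacy and strong stationary times for Markovian sources," in *Proc. IEEE ISIT*, 2026. arXiv:2601.16857.

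[3] L. Maßny, R. Bitar, F. Ye, and S. El Rouayheb, "Between close enough to reveal and far enough to protect: A new privacy region for correlated data," in *Proc. IEEE ITW*, 2025. arXiv:2501.14313.

[4] L. Massny, R. Bitar, F. Ye, and S. El Rouayheb, "The right to be forgotten under correlation: Privacy–utility tradeoffs," arXiv:2610.17088, 2026.

[5] B. Jiang, M. Seif, R. Tandon, and M. Li, "Answering count queries for genomic data with perfect privacy," arXiv:2202.01806, 2022.

[6] N. Li and M. Stephens, "Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data," *Genetics*, vol. 165, no. 4, pp. 2213–2233, 2003.

[7] D. Aldous and P. Diaconis, "Strong uniform times and finite random walks," *Adv. Appl. Math.*, vol. 8, no. 1, pp. 69–97, 1987.

[8] D. Griffeath, "A maximal coupling for Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 31, pp. 95–106, 1975.

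[9] K. O'Connor, K. McGoff, and A. B. Nobel, "Estimation of stationary optimal transport plans," arXiv:2107.11858, 2021.

[10] F. Le Gland and L. Mevel, "Exponential forgetting and geometric ergodicity in hidden Markov models," *Math. Control Signals Systems*, vol. 13, pp. 63–93, 2000.

[11] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, pp. 130–136, 1985.

[12] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, vol. 34, no. 5, pp. 1129–1146, 2005.
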